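\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks

\title[Approximation rates for infinite dimensional scores]{Dimension-free approximation rates for the score of infinite dimensional diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\keywords{Neural networks, approximation rates, diffusion models, score, Cameron--Martin space}

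\begin{document}

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many neurons one hidden layer needs in order to approximate the score of a diffusion model on a Hilbert space. The only assumption is that the data lie in a ball of radius $R$ of the Cameron--Martin space of the noise. For $R\ge2$ and any bounded separating activation function, $N$ neurons with rank one weights achieve the global $L^2$ error $CR\,N^{-c/(R^2\log^3R)}$, with absolute constants. Conversely, no choice of activation function gives an exponent larger than $C/R^2$. As $R\to0$ the optimal exponent tends to $1/2$. A multidimensional activation function attains the exponent $1/2$ for every $R$ with the same number of weights. The results also hold in $\R^d$, with upper bounds independent of $d$.
\end{abstract}
\maketitle

\section{Introduction}

Neural networks with one hidden layer and a sigmoidal activation function are dense in $L^p(\nu)$ for every finite measure $\nu$ on $\R^d$ \cite{Cybenko,Hornik}. Density says nothing about the number of neurons. Barron \cite{Barron} proved that $N$ neurons give an error of order $N^{-1/2}$ in every dimension, provided that the target has a finite first Fourier moment. For a target which comes from a concrete problem, the difficulty is to verify a condition of this kind with constants that do not grow with $d$.

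Galimberti \cite{Galimberti} has extended the density theorem to infinite dimensional spaces, using the neurons $x\mapsto\ip{\ell}{\sigma(Ax+b)}$ of \cite{BDG}. His motivating example is the score matching problem for denoising diffusion operators \cite{Lim}. There a data measure $\mu$ on a Hilbert space is convolved with a Gaussian measure $\mu_0$, and one has to approximate the \emph{score}
\[
m=D\log\frac{d\nu}{d\mu_0},\qquad \nu=\mu*\mu_0,
\]
in $L^2(\nu)$. This is a nonlinear map between infinite dimensional spaces. For general classes of smooth maps of this type, the size of an approximating network may have to grow exponentially in a power of the inverse accuracy \cite{LS}. It is therefore not clear whether the networks provided by the density theorem can have a reasonable size.

We answer this question for all data measures carried by a ball of the Cameron--Martin space of $\mu_0$. If $R$ is the radius, then $R^2$ is the signal-to-noise ratio. We assume no density, smoothness, spectral decay or low dimensional structure. Let $N(R,\varepsilon)$ be the least number of neurons with rank one weights which guarantees the error $\varepsilon$ for all such data. Our main result, Theorem~\ref{thm:main}, implies that
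\begin{equation}\label{eq:intro}
\Big(\frac1\varepsilon\Big)^{cR^2/\log R}\le N(R,\varepsilon)\le\Big(\frac1\varepsilon\Big)^{CR^2\log^3R},
\qquad R\ge2,\quad 0<\varepsilon\le R^{-C}.
\end{equation}
Here and below $c,C>0$ are absolute constants. Thus one hidden layer approximates every such score at a polynomial rate, although input and output are infinite dimensional. The degree of the polynomial is, up to logarithms, the signal-to-noise ratio.

The lower bound also shows what can be gained from an activation function acting on vectors, which is the distinctive feature of \cite{BDG,Galimberti}. Their density theorems hold already with rank one weights, so they cannot detect such a gain. A softmax layer, on the other hand, approximates the same scores with $O_R(\varepsilon^{-2})$ units (Proposition~\ref{prop:softmax}), whereas rank one neurons need a power of $1/\varepsilon$ which tends to infinity with $R$.

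{\bf Related literature:} For the architectures considered here, density results are proved in \cite{BDG,BX,Galimberti}, and integral representations by a ridgelet transform in \cite{Sonoda}. Lim \emph{et al.}~\cite{Lim} assume that the data lie in the Cameron--Martin space and prove an approximation theorem for the score without a rate.

On $\R^d$, rates for deep networks are known under smoothness of the data density \cite{Oko} and in terms of the intrinsic dimension of the support \cite{Mu}. For one hidden layer, Boffi \emph{et al.}~\cite{Boffi} exploit low dimensional structure, and Liu, Yang and Zhu \cite{LYZ} use Sobolev estimates whose order grows with $d$. Cole and Lu \cite{ColeLu} obtain dimension-free rates by assuming that the logarithm of the relative density can itself be approximated efficiently by networks. Gatmiry, Kelner and Lee \cite{GKL} approximate scores of Gaussian mixtures by piecewise polynomials of polylogarithmic degree, which leads to quasi-polynomial bounds. To our knowledge, neither a polynomial dimension-free bound for one hidden layer and arbitrary bounded data, nor the order of its exponent, was known. Separations between one and two hidden layers for specially constructed targets go back to Eldan and Shamir \cite{ES}.

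Our proofs use several known ideas. We argue by duality, as in \cite{Cybenko,Hornik}, and then apply Maurey's sampling lemma, as in \cite{Barron}. Freezing most of the Gaussian variable and extrapolating back is modelled on the random restrictions of Mansour \cite{Mansour}. The weighted semigroup estimate is Davies' method \cite{Davies}, and the lower bound is a robust form of the rank method of algebraic complexity \cite{NW}. The main new ingredients are a dimension-free division lemma for Laplace transforms (Lemma~\ref{lem:division}) and a geometrically convergent expansion of the score (Lemma~\ref{lem:expansion}).

{\bf Outline} Section~\ref{sec:main} contains the setting and the main theorem. Section~\ref{sec:finite} reduces the upper bounds to an inequality on $\R^d$. We prove this inequality for small $R$ in Section~\ref{sec:small} and for large $R$ in Section~\ref{sec:large}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:softmax} treats the softmax layer. Three standard tools are collected in the Appendix.

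\section{The main approximation result}\label{sec:main}

Let $\X$ be an infinite dimensional separable real Hilbert space, and let $\mu_0$ be a centered Gaussian measure on $\X$ with injective covariance operator $\mathcal C$. Its Cameron--Martin space is $E=\mathcal C^{1/2}(\X)$, with norm $|u|=\|\mathcal C^{-1/2}u\|_\X$. We write $\mathcal M_R$ for the set of Borel probability measures on $\{u\in E;\,|u|\le R\}$.

For $\mu\in\mathcal M_R$, the Cameron--Martin formula shows that $\nu=\mu*\mu_0$ has the density
\[
f(x)=\int e^{\hat u(x)-|u|^2/2}\,\mu(du)
\]
with respect to $\mu_0$, where $\hat u$ is the measurable linear functional associated with $u$. We have $\hat u(x+h)=\hat u(x)+\ip uh_E$ for $h\in E$, so we can differentiate along $E$ under the integral sign. After identifying $E'$ with $E$, the score becomes
\[
m(x)=D\log f(x)=\E[u\mid u+g=x],\qquad u\sim\mu,\ g\sim\mu_0\text{ independent}.
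\]

We use the activation functions of \cite{BDG,Galimberti}.

\begin{definition}
A bounded Borel map $\sigma:\X\to\X$ is \emph{separating} if there are $\ell_0\in\X'\setminus\{0\}$ and $x_+,x_-,x_0\in\X$ with the following two properties. As $s\to\infty$, $\sigma(sx)$ tends to $x_+$, $x_-$ or $x_0$ according as $\ell_0(x)$ is positive, negative or zero. Moreover, $x_+\notin\Span\{x_0,x_-\}$ or $x_-\notin\Span\{x_0,x_+\}$.
\end{definition}

Let $\mathfrak N_N(\sigma)$ be the set of networks
\[
\mathcal N(x)=\sum_{j=1}^N\ip{\ell_j}{\sigma(A_jx+b_j)}\,s_j,
\]
where $\ell_j\in\X'$, $b_j\in\X$, $s_j\in E$, and $A_j\in\mathcal L(\X)$ has rank at most one. Each of them is a sum of $N$ ridge functions, that is, it has the form
\begin{equation}\label{eq:ridge}
\sum_{j=1}^Ng_j(\ell'_j(x))\,s_j,\qquad \ell_j'\in\X',\quad g_j:\R\to\R\text{ bounded and Borel}.
\end{equation}
We study the worst case error
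\[
\mathcal E_N(R):=\sup_{\mu\in\mathcal M_R}\ \inf_{\mathcal N\in\mathfrak N_N(\sigma)}\norm{m-\mathcal N}_{L^2(\nu;E)}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every separating $\sigma$ and every $N\ge1$.
\begin{enumerate}
\item[(i)] If $R\ge2$, then
\[
\mathcal E_N(R)\le CR\,N^{-c/(R^2\log^3R)}.
\]
\item[(ii)] If $R\ge2$, then
\[
\mathcal E_N(R)\ge\max\Big\{e^{-R^2}N^{-C/R^2},\ R^{-C}N^{-C(\log R)/R^2}\Big\}.
\]
\item[(iii)] If $0<R\le2$, then
\[
\frac{R^2}{\sqrt{4N+2R^2}}\le\mathcal E_N(R)\le CN^{-1/2+CR^2}.
\]
\end{enumerate}
The lower bounds remain true if $\mathfrak N_N(\sigma)$ is replaced by the set of all sums \eqref{eq:ridge}.
\end{theorem}

Since $\mathcal E_N(R)$ increases with $R$, part (i) gives a polynomial rate for every $R>0$. The lower bounds put no restriction on the size of the weights. By truncation they extend to all square integrable ridge functions.

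\begin{remark}
If $\mu\in\mathcal M_r$ and the noise has covariance $t\mathcal C$, then the theorem applies with $R^2=r^2/t$. As the noise level $t$ tends to zero, the optimal exponent is therefore of order $t/r^2$, up to logarithms.
\end{remark}

\section{Finite-dimensional approximation}\label{sec:finite}

Choose an orthonormal basis $(e_i)$ of $E$ consisting of eigenvectors of $\mathcal C$. The coordinates $y_i=\hat e_i(x)$ are continuous linear functionals on $\X$, and they are independent standard Gaussian variables under $\mu_0$. Let $\Pi_d$ be the orthogonal projection onto the first $d$ basis vectors. By martingale convergence, $\E[\Pi_du\mid y_1,\dots,y_d]\to m$ in $L^2(\nu;E)$, and the left hand side is the score of the projected data. It is therefore enough to prove the upper bounds on $\R^d$, with constants independent of $d$.

It is also enough to use indicators of half-spaces as neurons. Indeed, suppose that $x_+\notin\Span\{x_0,x_-\}$. Choose $\ell$ with $\ell(x_+)=1$ and $\ell(x_-)=0$, and $x_*$ with $\ell_0(x_*)=1$. Then $\varsigma(s)=\ip\ell{\sigma(sx_*)}$ is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The rank one neurons $\varsigma(n(\ip ey-s))$ converge in $L^2(\nu)$ to $1_{\{\ip ey>s\}}$ as $n\to\infty$. The other case is symmetric. The same argument covers classical sigmoids and, with twice as many neurons, the ReLU function.

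From now on $\mu$ is carried by the ball of radius $R$ in $\R^d$, $\gamma$ is the standard Gaussian measure, and $P_sA(y)=\int A(y+\sqrt s\,g)\gamma(dg)$. We have $\nu=f\gamma$, where
\[
f(y)=\int e^{\ip uy-|u|^2/2}\mu(du),\qquad p_u(y):=\frac{e^{\ip uy-|u|^2/2}}{f(y)},\qquad m=\nabla\log f=\int u\,p_u\,\mu(du).
\]
The bracket $\ip\cdot\cdot$ is extended bilinearly to $\C^d$. The Hessian of $\log f$ at $y$ is the covariance matrix of the probability measure $p_u(y)\mu(du)$. Hence, for $|u|\le R$,
\begin{equation}\label{eq:p}
\log p_u\text{ is concave},\qquad|\nabla\log p_u|\le2R,\qquad\Delta\log p_u\ge-R^2.
\end{equation}

For a scalar or vector valued $\psi\in L^2(\nu)$, put
\[
\eta(\psi):=\sup\Big\{\Big|\int_D\psi\,d\nu\Big|;\ D\subset\R^d\text{ an open half-space}\Big\}\le\norm\psi_{L^2(\nu)}.
\]
The density theorems rest on the fact that $\eta(\psi)=0$ forces $\psi=0$. Rates follow from a quantitative version.

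\begin{lemma}\label{lem:duality}
Let $K>0$ and $0<\theta\le1$. Suppose that $\int\ip\psi m\,d\nu\le K\eta(\psi)^\theta$ for all $\psi$ in the unit ball of $L^2(\nu;\R^d)$. Then the distance in $L^2(\nu;\R^d)$ from $m$ to the set of sums $\sum_{j=1}^N1_{D_j}s_j$, with half-spaces $D_j$ and $s_j\in\R^d$, is at most $2KN^{-\theta/2}$.
\end{lemma}

\begin{proof}
Put $B=KN^{(1-\theta)/2}$, and let $\mathcal K$ be the closed convex hull of the functions $1_Ds$ with $|s|\le B$. Its support function is $B\eta$. By the Hahn--Banach theorem and the inequality $\eta^\theta\le N^{-\theta/2}+N^{(1-\theta)/2}\eta$,
\[
\operatorname{dist}(m,\mathcal K)=\sup_{\norm\psi\le1}\Big(\int\ip\psi m\,d\nu-B\eta(\psi)\Big)\le KN^{-\theta/2}.
\]
By Lemma~\ref{lem:maurey}, every point of $\mathcal K$ is at distance at most $B/\sqrt N=KN^{-\theta/2}$ from the sums with $N$ terms.
\end{proof}

\section{Approximation results for small signal-to-noise ratio}\label{sec:small}

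The four lemmas of this section hold for every $R>0$. For a complex valued $U\in L^2(\nu)$, consider the entire function
\[
\widehat U(\zeta)=\int U(y)e^{\ip\zeta y}\nu(dy),\qquad\zeta=a+i\xi\in\C^d.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:apriori}
|\widehat U(a+i\xi)|\le\norm U_{L^2(\nu)}e^{|a|^2+R|a|}.
\end{equation}
For $Q\ge3$ we define
\[
\varpi(a+i\xi):=(1+|\xi|)e^{Q|a|^2},\qquad[U]_Q:=\sup_{\zeta\in\C^d}\frac{|\widehat U(\zeta)|}{\varpi(\zeta)}.
\]

\begin{lemma}\label{lem:laplace}
If $\norm U_{L^2(\nu)}\le1$ and $q\ge2$, then
\[
[U]_{q+1}\le4(R+\sqrt{\pi q})\,e^{(R+1)^2/4}\,\eta(U)^{(1-1/q)^2}.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta(U)$. For a unit vector $e$ we have $\nu(\ip ey>s)\le e^{-(s-R)_+^2/2}$, and so
\[
\Big|\int_{\{\ip ey>s\}}U\,d\nu\Big|\le\min\big\{\eta,e^{-(s-R)_+^2/4}\big\}\le\eta^{1-1/q}e^{-(s-R)_+^2/(4q)}.
\]
Also $|\int U\,d\nu|\le\eta$. The identity $e^{itx}=1+it\int_0^\infty(e^{its}1_{\{x>s\}}-e^{-its}1_{\{x<-s\}})\,ds$ now yields
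\[
|\widehat U(i\xi)|\le K(1+|\xi|),\qquad K:=2(R+\sqrt{\pi q})\,\eta^{1-1/q}.
\]
The function $s\mapsto\widehat U(sa+i\xi)/(1+s|a|)$ is holomorphic and bounded on the strip $0\le\re s\le q$. Its modulus is at most $2K(1+|\xi|)$ on the left edge, and at most $e^{q^2|a|^2+qR|a|}$ on the right edge by \eqref{eq:apriori}. The three lines theorem at $s=1$ gives
\[
|\widehat U(a+i\xi)|\le(2K)^{1-1/q}(1+|\xi|)(1+|a|)e^{q|a|^2+R|a|}.
\]
Finally, $(1+|a|)e^{R|a|}\le e^{|a|^2+(R+1)^2/4}$.
\end{proof}

The score is a quotient of two Laplace transforms, so we need to divide by such functions. A power series about a fixed point will not do, because the $L^2$ norm of the $n$-th power of an exponential grows like $e^{cn^2}$. In the next proof the point of expansion depends on $\zeta$.

\begin{lemma}\label{lem:division}
Let $g(y)=\int e^{\ip uy}\pi(du)$, where $\pi$ is a finite positive measure on the ball of radius $r=1/(50\sqrt Q)$. Suppose that $g\ge1$ on $\R^d$. Then $[U/g]_Q\le2[U]_Q$ for all $U\in L^2(\nu)$.
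\end{lemma}

\begin{proof}
Put $V=U/g\in L^2(\nu)$, so that $\widehat U(\zeta)=\int\widehat V(\zeta+u)\pi(du)$. The function $\log g$ is $r$-Lipschitz. Together with \eqref{eq:apriori}, this shows that
\[
M:=\sup_{\zeta=a+i\xi}\frac{g(2Qa)\,|\widehat V(\zeta)|}{\varpi(\zeta)}<\infty.
\]
Fix $\zeta=a+i\xi$ and $|u|\le r$, and let $\varphi(s)=\widehat V(\zeta+su)e^{-2Qs\ip au}$. For complex $s$ with $|s|\le5$,
\[
\varpi(\zeta+su)\le\varpi(\zeta)(1+5r)e^{2Q\re s\ip au+25Qr^2},\qquad g\big(2Q(a+\re s\,u)\big)\ge g(2Qa)e^{-10Qr^2}.
\]
Since $(1+5r)e^{35Qr^2}\le2$, it follows that $|\varphi(s)|\le2M\varpi(\zeta)/g(2Qa)$. By Cauchy's formula,
\[
|\varphi(1)-\varphi(0)|\le\frac14\max_{|s|=5}|\varphi(s)|\le\frac{M\varpi(\zeta)}{2g(2Qa)}.
\]
We multiply by $e^{2Q\ip au}$ and integrate with respect to $\pi$, obtaining
\[
\big|\widehat U(\zeta)-g(2Qa)\widehat V(\zeta)\big|\le\tfrac12M\varpi(\zeta).
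\]
Hence $M\le[U]_Q+M/2$. As $g\ge1$, we conclude that $[V]_Q\le M\le2[U]_Q$.
\end{proof}

We also need an elementary Harnack inequality.

\begin{lemma}\label{lem:harnack}
Let $\log A$ be smooth and Lipschitz on $\R^d$, with $\Delta\log A\ge-\kappa^2$. Then
\[
A(y+h)\le e^{|h|^2/(2s)+s\kappa^2/2}\,P_sA(y),\qquad y,h\in\R^d,\ s>0.
\]
\end{lemma}

\begin{proof}
Let $g\sim N(0,sI)$. A change of variables and Jensen's inequality give
\[
P_sA(y)=\E\big[A(y+h+g)e^{-\ip hg/s-|h|^2/(2s)}\big]\ge e^{P_s(\log A)(y+h)-|h|^2/(2s)}.
\]
Moreover, $P_s\log A\ge\log A-s\kappa^2/2$.
\end{proof}

By a \emph{$k$-product} we mean a function
\[
A(y)=\prod_{l=1}^jp_{v_l}(y+t_l),\qquad j\le k,\quad|v_l|\le R,\quad t_l\in\R^d.
\]
By \eqref{eq:p}, Lemma~\ref{lem:harnack} applies to it with $\kappa^2=kR^2$.

\begin{lemma}\label{lem:product}
Let $A$ be a $k$-product and $0<b\le1/(100R\sqrt Q)$. For all $U\in L^2(\nu)$ and $z,\xi\in\R^d$,
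\[
\Big|\int U(y)e^{i\ip\xi y}A(z+by)\,\nu(dy)\Big|\le3^k(1+|\xi|)\,[U]_Q\,P_{2Qb^2}A(z).
\]
\end{lemma}

\begin{proof}
Put $B(y)=A(z+by)$, and let $y_*$ maximize $B(y)e^{-|y|^2/(4Q)}$. Then $a:=\nabla\log B(y_*)=y_*/(2Q)$. With $z_l=z+t_l+by_*$ we have
\[
B(y)=\frac{B(y_*)e^{\ip a{y-y_*}}}{g_1(y)\cdots g_j(y)},\qquad g_l(y):=\frac{f(z_l+b(y-y_*))}{f(z_l)}\,e^{-b\ip{m(z_l)}{y-y_*}}.
\]
Convexity of $\log f$ gives $g_l\ge1$. Each $g_l$ is the Laplace transform of a positive measure carried by the vectors $b(u-m(z_l))$ with $|u|\le R$, whose norm is at most $2bR\le1/(50\sqrt Q)$. We apply Lemma~\ref{lem:division} $j$ times and evaluate the transform at $a+i\xi$. Since $Q|a|^2-\ip a{y_*}=-|y_*|^2/(4Q)$, the integral has modulus at most
\[
2^k(1+|\xi|)\,[U]_Q\,A(z+by_*)e^{-|y_*|^2/(4Q)}.
\]
It remains to use Lemma~\ref{lem:harnack} with $h=by_*$ and $s=2Qb^2$, noting that $e^{Qb^2R^2}\le3/2$.
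\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
By enlarging $C$ we may assume $R\le1/200$. Take $Q=1/(100R)^2\ge4$, $q=Q-1$ and $\theta=(1-1/q)^2\ge1-CR^2$. Let $\norm\psi_{L^2(\nu)}\le1$. For $|u|\le R$, Lemma~\ref{lem:laplace} gives
\[
[\ip\psi u]_Q\le CR\sqrt q\,\eta(\psi)^\theta\le C\eta(\psi)^\theta.
\]
By Lemma~\ref{lem:product} with $k=b=1$ and $z=\xi=0$,
\[
\int\ip\psi m\,d\nu=\iint\ip\psi u\,p_u\,d\nu\,\mu(du)\le3C\eta(\psi)^\theta\int P_{2Q}p_u(0)\,\mu(du)=3C\eta(\psi)^\theta.
\]
The claim follows from Lemma~\ref{lem:duality}.
\end{proof}

\section{Approximation results for general signal-to-noise ratio}\label{sec:large}

In view of Lemma~\ref{lem:duality}, Theorem~\ref{thm:main}(i) is a consequence of the following inequality.

\begin{theorem}\label{thm:holder}
Let $R\ge2$. For all $\psi$ in the unit ball of $L^2(\nu;\R^d)$,
\[
\Big|\int\ip\psi m\,d\nu\Big|\le22R\,\eta(\psi)^{c/(R^2\log^3R)}.
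\]
\end{theorem}

Lemma~\ref{lem:product} is now available only after shrinking the variable by a factor of order $R$. The Ornstein--Uhlenbeck semigroup does this in a time of order $\log R$, and we would like to return to the score by analytic continuation in time. Time zero, however, lies on the boundary of the domain of analyticity. We therefore first write the score as a superposition of plane waves multiplied by functions which have already been smoothed for a positive time.

Put $\delta=1/(100R^2)$ and let $h\sim N(0,\delta I)$. For $\xi\in\R^d$ and a function $A$ of at most exponential growth, define
\[
\mathcal W(\xi,A)(y):=\E\big[e^{i\ip\xi h}A(y+h)\big].
\]

\begin{lemma}\label{lem:expansion}
For each $k\ge1$ there are a finite measure space $(\Omega,\lambda)$ and measurable families of $k$-products $A_\omega$ and vectors $V_\omega\in\C^d$, $\xi_\omega\in\R^d$, with $|V_\omega|\le R$ and $|\xi_\omega|\le10kR$, such that for all $y\in\R^d$
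\begin{gather}
\int A_\omega(y)\,\lambda(d\omega)\le3,\label{eq:mass}\\
\Big|m(y)-\int V_\omega\,\mathcal W(\xi_\omega,A_\omega)(y)\,\lambda(d\omega)\Big|\le R\,4^{-k}.\label{eq:expansion}
\end{gather}
\end{lemma}

\begin{proof}
We have $p_v(y+h)e^{-\ip vh}=p_v(y)f(y)/f(y+h)$, and $\int(v-m(y))p_v(y)\mu(dv)=0$. Therefore, for all $y$ and $h$,
\begin{equation}\label{eq:fixed}
m(y)=\int p_v(y+h)\Big[v\,e^{-\ip vh}+\big(1-e^{-\ip vh}\big)m(y)\Big]\mu(dv).
\end{equation}
By the residue theorem,
\[
1-e^{-x}=\int e^{wx}\,\Gamma(dw),\qquad\Gamma(dw):=\frac{dw}{2\pi i\,w(w+1)}\ \text{ on }\{|w|=10\},
\]
and the total variation of $\Gamma$ is at most $1/9$. Next, let $|w|\le10$ and $|v|\le R$. A translation of $h$ absorbs the real part of $w$:
\begin{equation}\label{eq:shift}
\E\big[e^{i\ip\xi h}A(y+h)\,p_v(y+h)e^{w\ip vh}\big]=c'\,\mathcal W(\xi',A')(y),
\end{equation}
where
\[
\xi'=\xi+\im w\,v,\qquad A'=(Ap_v)(\cdot+s),\qquad s=\delta\re w\,v,\qquad c'=e^{|s|^2/(2\delta)+i\ip{\xi'}s}.
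\]
Note that $|s|\le1/(10R)$ and $|c'|\le e^{1/2}$. We multiply \eqref{eq:fixed} by $e^{i\ip\xi h}A(y+h)$ and take expectations. This gives
\begin{equation}\label{eq:step}
m\,\mathcal W(\xi,A)=\int v\,\big[c'\,\mathcal W(\xi',A')\big]_{w=-1}\,\mu(dv)+\iint c'\,m\,\mathcal W(\xi',A')\,\Gamma(dw)\mu(dv).
\end{equation}

Start from $m=m\,\mathcal W(0,1)$ and apply \eqref{eq:step} $k$ times, always to the last term. All integrands grow at most exponentially in $h$, so Fubini's theorem applies. The resulting terms are indexed by words $\omega=(v_1,w_1,\dots,v_j,w_j)$ with $j\le k$. A word carries a scalar $c_\omega$ with $|c_\omega|\le e^{j/2}$, together with
\[
\xi_\omega=\sum_{l=1}^j\im w_l\,v_l,\qquad A_\omega(y)=\prod_{l=1}^jp_{v_l}(y+s_l+\dots+s_j),\qquad s_l=\delta\re w_l\,v_l.
\]
By \eqref{eq:p} we have $p_{v_l}(z+s_l)\le e^{1/5}p_{v_l}(z)$ for all $z$. Integrating in the order $v_1,v_2,\dots,v_j$, we obtain for all $y$ and $w_1,\dots,w_j$
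\begin{equation}\label{eq:words}
\int|c_\omega|\,A_\omega(y)\,\mu(dv_1)\cdots\mu(dv_j)\le e^{7j/10}.
\end{equation}

The remainder after $k$ steps is $m$ times the integral of $c_\omega\mathcal W(\xi_\omega,A_\omega)$ with respect to $(\mu\otimes\Gamma)^{\otimes k}$. By \eqref{eq:words} its norm is at most $R(e^{7/10}/9)^k\le R4^{-k}$.

The other terms correspond to the set $\Omega$ of words of length $1\le j\le k$ with $|w_1|=\dots=|w_{j-1}|=10$ and $w_j=-1$. On words of length $j$ let $\lambda=|c_\omega|\,\mu^{\otimes j}\otimes|\Gamma|^{\otimes(j-1)}$, and let $V_\omega$ be $v_j$ multiplied by the phases of $c_\omega$ and $\Gamma^{\otimes(j-1)}$. Then \eqref{eq:expansion} holds. By \eqref{eq:words}, the integral in \eqref{eq:mass} is at most $e^{7/10}\sum_{j\ge1}4^{1-j}\le3$.
\end{proof}

Let $L=-\Delta+\ip y\nabla$ be the Ornstein--Uhlenbeck operator on $L^2(\gamma)$. Put
\[
\tau_0=\tfrac12\log(1+\delta)\in[\delta/4,\delta/2],\qquad G_\omega(y)=e^{i\ip{\xi_\omega}{e^{\tau_0}y}}A_\omega(e^{\tau_0}y),
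\]
and define, for $\re\tau>0$,
\[
F_\tau(y):=\int V_\omega\,e^{-i\ip{\xi_\omega}y}\,\big(e^{-\tau L}G_\omega\big)(y)\,\lambda(d\omega).
\]
For real $\tau$, Mehler's formula reads
\begin{equation}\label{eq:mehler}
e^{-\tau L}G_\omega(y)=\E\big[e^{i\ip{\xi_\omega}{by+Z}}A_\omega(by+Z)\big],\qquad b=e^{\tau_0-\tau},\quad Z\sim N\big(0,(1+\delta-b^2)I\big).
\end{equation}
In particular, $F_{\tau_0}$ is the integral in \eqref{eq:expansion}. For complex times we have the following bound.

\begin{lemma}\label{lem:growth}
Let $\norm\psi_{L^2(\nu)}\le1$. Then $I(\tau):=\int\ip\psi{F_\tau}\,d\nu$ is holomorphic on $\{\re\tau>0\}$, and
\[
|I(\tau)|\le7R\exp\Big(4kR^2\frac{|\tau|^2}{\re\tau}\Big).
\]
\end{lemma}

\begin{proof}
Put $\kappa=R\sqrt{2k}$, so that $\Delta\log|G_\omega|\ge-\kappa^2$. Consider the majorants
\[
B_\omega(y):=\sup_{x\in\R^d}|G_\omega(y+x)|\,e^{-2\kappa|x|}\ge|G_\omega(y)|.
\]
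If $n-1\le\kappa|x|<n$, then Lemma~\ref{lem:harnack} with $s=n/\kappa^2$ gives $|G_\omega(y+x)|\le e^nP_{n/\kappa^2}|G_\omega|(y)$. Hence $B_\omega\le\sum_{n\ge1}e^{2-n}P_{n/\kappa^2}|G_\omega|$, and by \eqref{eq:mass}
\begin{equation}\label{eq:majorant}
\int B_\omega(y)\,\lambda(d\omega)\le\frac{3e^2}{e-1}\le13,\qquad y\in\R^d.
\end{equation}
For almost every $\omega$, the function $\log B_\omega$ is therefore finite and $2\kappa$-Lipschitz. Since $\log f$ is $R$-Lipschitz, $\phi_\omega=\frac12\log(f/B_\omega)$ has Lipschitz constant at most $R/2+\kappa\le2R\sqrt k$. By the Cauchy--Schwarz inequality, \eqref{eq:majorant}, and Lemma~\ref{lem:davies} with $\phi=\phi_\omega$,
\begin{align*}
\int\Big(\int|e^{-\tau L}G_\omega|\,d\lambda\Big)^2d\nu
&\le13\iint|e^{-\tau L}G_\omega|^2\frac f{B_\omega}\,d\gamma\,d\lambda\\
&\le13\,e^{8kR^2|\tau|^2/\re\tau}\iint|G_\omega|^2\frac f{B_\omega}\,d\gamma\,d\lambda
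\le39\,e^{8kR^2|\tau|^2/\re\tau}.
\end{align*}
The last step uses $|G_\omega|\le B_\omega$ and \eqref{eq:mass}. This proves the bound.

For fixed $\omega$ and $y$, the Mehler kernel shows that $e^{-\tau L}G_\omega(y)$ is holomorphic in $\tau$. Thus $I$ is an integral of holomorphic functions, and the integral of their moduli is locally bounded in $\tau$. By the mean value inequality the integrand is locally dominated, so $I$ is holomorphic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Let $0<\eta\le1$ with $\eta\ge\eta(\psi)$. Fix $k\ge1$ and put $T=\log(200R)$.

We first bound $I(\tau)$ for real $\tau\ge T$. In this range $b=e^{\tau_0-\tau}\le1/(100R\sqrt3)$. We insert \eqref{eq:mehler} into $I(\tau)$ and apply Lemma~\ref{lem:product} with $Q=3$, $U=\ip\psi{V_\omega}$, $\xi=(b-1)\xi_\omega$ and $z=Z$. Then we use Lemma~\ref{lem:laplace} with $q=2$ for $U/R$, and integrate over $\omega$ by means of \eqref{eq:mass}. The result is
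\begin{equation}\label{eq:ray}
|I(\tau)|\le3^{k+1}(1+10kR)\cdot4R(R+\sqrt{2\pi})e^{(R+1)^2/4}\eta^{1/4}\le7R\,e^{4kR^2}\eta^{1/4},\qquad\tau\ge T.
\end{equation}

Next, let $\beta=1+1/T$. On the sector $|\arg\tau|<\pi/(2\beta)$ we have
\[
\frac{\re\tau}{|\tau|}\ge\sin\frac\pi{2(T+1)}\ge\frac1{T+1}.
\]
By Lemma~\ref{lem:growth}, the holomorphic function
\[
\varphi(\tau)=\frac{I(\tau)}{7R}\,e^{-4kR^2(T+1)^2\tau}
\]
is bounded by $1$ on this sector. By \eqref{eq:ray} it is bounded by $\eta^{1/4}$ on $[T,\infty)$. The map $\tau\mapsto\tau^\beta$ takes the sector onto the right half-plane, so Lemma~\ref{lem:twoconstants} yields
\[
|\varphi(\tau_0)|\le\eta^{(\tau_0/T)^\beta/(2\pi)}.
\]
We have $\tau_0/T\ge1/(400R^2T)\ge e^{-3T}$, and hence $(\tau_0/T)^{1/T}\ge e^{-3}$. The last exponent is therefore at least $c_0/(R^2T)$, with $c_0>0$ absolute. Also $4R^2(T+1)^2\tau_0\le(T+1)^2/50\le T^2-1$. Together with \eqref{eq:expansion}, this gives
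\[
\Big|\int\ip\psi m\,d\nu\Big|\le R\,4^{-k}+7R\,e^{k(T^2-1)}\eta^{c_0/(R^2T)}.
\]

Finally, choose $k=\lfloor c_0\log(1/\eta)/(R^2T^3)\rfloor$. If $k\ge1$, the right hand side is at most $8Re^{-k}$. If $k=0$, the bound $8Re^{-k}$ holds because $|m|\le R$. Since $8Re^{-k}\le22R\,\eta^{c_0/(R^2T^3)}$ and $T\le C\log R$, the theorem follows.
\end{proof}

\section{Two examples: the cube and the simplex}\label{sec:lower}

We now prove the lower bounds, for arbitrary sums \eqref{eq:ridge}. The data measures are finitely supported and depend on $N$.

For the first example, let $r^2=R^2/(2N)$ and let $\mu$ be uniform on $\{-r,r\}^{2N}$. Under $\nu$ the $2N$ coordinates of $m$ are independent and centered. Comparison with the best linear predictor of $u_i$ from $y_i$ shows that each has variance at least $r^4/(1+r^2)$. Hence every map $\mathcal N$ with values in an $N$-dimensional subspace satisfies
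\begin{equation}\label{eq:cube}
\norm{m-\mathcal N}^2_{L^2(\nu;E)}\ge\frac{Nr^4}{1+r^2}=\frac{R^4}{4N+2R^2}.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}(iii). For $R\ge2$ it gives $\mathcal E_N(R)\ge N^{-1/2}$, which proves (ii) for $R$ in any bounded range.

For large $R$ we place the data on the vertices of a simplex. We regard a function $F$ as the kernel $F((z+z')/\sqrt2)$. A network with few neurons is then close to a kernel of small rank, while the score correlates with a kernel of very small operator norm.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume that $R$ exceeds a large absolute constant. The two bounds correspond to the two choices $a\in\{R/2,R\}$. Let $X$ be a standard Gaussian variable, and put
\[
W(x)=e^{R(x-a)},\qquad\beta=e^{Ra-R^2/2},\qquad p=\mathbb P(X>a),\qquad q=\E\min\{1,W(X)\}.
\]
Then $q=p+\beta^{-1}\mathbb P(X<a-R)$, and the usual Gaussian tail estimates give
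\begin{equation}\label{eq:pq}
\begin{aligned}
&\beta=1,\quad q=2p,\quad e^{-R^2/4}\le q\le e^{-R^2/8}&&\text{if }a=R/2,\\
&\beta=e^{R^2/2},\quad q\le3Rp,\quad1/2\le\beta q\le1&&\text{if }a=R.
\end{aligned}
\end{equation}
Let $k$ be the least positive even integer with $e^{kR^2/16}\ge N$. Thus $k\le2+16(\log N)/R^2$. Put $M=\lceil k/q\rceil$, label $M+1$ of the basis vectors $e_0,\dots,e_M$, and take
\[
\mu=\frac1{\beta+M}\Big(\beta\,\delta_{e_0}+\sum_{i=1}^M\delta_{Re_i}\Big)\in\mathcal M_R.
\]
With $w=e^{y_0-1/2}$, the density and the coordinate $F$ of $m$ along $e_0$ are
\[
f=\frac\beta{\beta+M}\Big(w+\sum_{i=1}^MW(y_i)\Big),\qquad F=\frac w{w+\sum_iW(y_i)}=\int_0^\infty we^{-sw}\prod_{i=1}^Me^{-sW(y_i)}\,ds.
\]

Suppose that a sum \eqref{eq:ridge} approximates $m$ with error $\varepsilon$. The set $\{1/2\le y_0\le1\}$ has Gaussian measure larger than $1/9$, and on it $1\le w\le2$ and $f\ge\beta/(\beta+M)$. By Fubini's theorem we can fix $y_0$ in this interval, as well as the coordinates not used by $\mu$, so that
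\begin{equation}\label{eq:slice}
\norm{F-\mathcal N}_{L^2(\R^M,\gamma)}\le3\sqrt{1+M/\beta}\;\varepsilon
\end{equation}
for some sum $\mathcal N$ of $N$ bounded scalar ridge functions on $\R^M$.

\emph{Step 1: a test kernel.} We identify $F$ with the kernel $F((z+z')/\sqrt2)$ in $L^2(\gamma\otimes\gamma)$, and likewise for other functions. Under this identification the $L^2(\gamma)$ norm becomes the Hilbert--Schmidt norm. For $x,x'\in\R$ let $J(x,x')=1_{\{(x+x')/\sqrt2>a\}}$, and put
\[
\chi=p^{-1/2}\big(J-\E_xJ-\E_{x'}J+p\big),
\]
where $\E_x$ and $\E_{x'}$ denote Gaussian averages in one variable. Then $\norm\chi_2\le1$, and $\chi$ has mean zero in each variable. Define
\[
\Psi(z,z')=\binom Mk^{-1/2}\sum_{S\subset\{1,\dots,M\},\ |S|=k}\ \prod_{i\in S}\chi(z_i,z_i').
\]
Let $\mathcal H_S\subset L^2(\gamma)$ consist of the functions which depend only on the variables in $S$ and have mean zero in each of them. These spaces are mutually orthogonal. The operator defined by the term $S$ maps into $\mathcal H_S$ and vanishes on $\mathcal H_S^\perp$. Since $\binom Mk\ge(M/k)^k\ge q^{-k}$, we get
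\begin{equation}\label{eq:Psi}
\norm\Psi_2\le1,\qquad\norm\Psi_{op}\le q^{k/2}.
\end{equation}

\emph{Step 2: correlation with the score.} Let $\vartheta_s=1-e^{-sW}$. For $1\le s\le2$ we have $\E\vartheta_s(X)\le2q$, and $\vartheta_s\ge1-1/e$ on $(a,\infty)$. Let $X,X'$ be jointly standard Gaussian with correlation $1/2$. Nelson's hypercontractive inequality \cite{Nelson} states that $\E[g_1(X)g_2(X')]\le\norm{g_1}_{3/2}\norm{g_2}_{3/2}$. For $1\le s\le2$ it gives
\[
\sqrt p\,\ip\chi{\vartheta_s}\ge(1-1/e)p-2\,\E\big[1_{\{X>a\}}\vartheta_s(X')\big]\ge(1-1/e)p-2(2pq)^{2/3}\ge p/2.
\]
The last step holds for large $R$, because $q^2/p\le3Re^{-R^2/8}$ by \eqref{eq:pq}. As $k$ is even,
\[
\ip\Psi F=\binom Mk^{1/2}\int_0^\infty we^{-sw}\,\ip\chi{\vartheta_s}^k\,\big(1-\E\vartheta_s(X)\big)^{M-k}\,ds,
\]
and the integrand is nonnegative. Keeping only $1\le s\le2$, we find
\begin{equation}\label{eq:corr}
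\ip\Psi F\ge e^{-4}\Big(\frac p{4q}\Big)^{k/2}(1-2q)^{k/q}\ge e^{-6k}\Big(\frac pq\Big)^{k/2}=:\rho.
\end{equation}

\emph{Step 3: comparison of ranks.} We claim that $\norm{F-\mathcal N}_2>\rho/4$. Suppose not. Put $D=\lceil16R^2/\rho^2\rceil$, and let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto the polynomials of degree less than $D$. Since $|\nabla F|\le R$, the Hermite expansion gives $\norm{F-\Pi F}_2\le R/\sqrt D\le\rho/4$. Consequently $\norm{F-\Pi\mathcal N}_2\le\rho/2$ and $\norm{\Pi\mathcal N}_2\le2$.

The projection of a ridge function is a polynomial of degree less than $D$ in one linear form, so its kernel has rank at most $D$. Thus $\Pi\mathcal N$ has rank at most $ND$ and trace norm at most $2\sqrt{ND}$. By \eqref{eq:Psi} and \eqref{eq:corr},
\[
\rho/2\le\ip\Psi{\Pi\mathcal N}\le2\sqrt{ND}\,q^{k/2}.
\]
For large $R$, it follows from this and \eqref{eq:pq} that
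\[
N\ge\frac{\rho^4q^{-k}}{272R^2}\ge\frac1{272R^2}\Big(\frac{e^{R^2/8}}{9e^{24}R^2}\Big)^k>e^{kR^2/16}.
\]
This contradicts the choice of $k$ and proves the claim.

By \eqref{eq:slice} we now have $\varepsilon\ge\rho/(12\sqrt{1+M/\beta})$. If $a=R/2$, then $\rho\ge e^{-7k}$ and $1+M/\beta\le2ke^{R^2/4}$, so $\varepsilon\ge e^{-R^2/8-8k}/12$. If $a=R$, then $\rho\ge R^{-Ck}$ and $1+M/\beta\le2k+2$, so $\varepsilon\ge R^{-Ck}$ with a larger $C$. Inserting $k\le2+16(\log N)/R^2$ gives the two bounds.
\end{proof}

\begin{remark}
The exponents $c/(R^2\log^3R)$ in (i) and $C/R^2$ in (ii) differ by a factor $\log^3R$, and we do not know whether it can be removed. One logarithm comes from the length $T$ of the analytic continuation, and two come from the opening of the sector.
\end{remark}

\section{Approximation results for a multidimensional activation function}\label{sec:softmax}

A classical hidden layer of width $N$ is specified by $N$ functionals $\ell_j$, $N$ real biases $b_j$ and $N$ output vectors $s_j$. The same weights define the softmax layer
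\begin{equation}\label{eq:softmax}
x\mapsto\sum_{j=1}^N\frac{e^{\ell_j(x)+b_j}}{\sum_{l=1}^Ne^{\ell_l(x)+b_l}}\,s_j,
\end{equation}
whose activation function acts jointly on all $N$ coordinates. Let $\mathcal E_N^*(R)$ be defined like $\mathcal E_N(R)$, with the maps \eqref{eq:softmax} in place of $\mathfrak N_N(\sigma)$. The upper bound below is the standard estimate for self-normalized importance sampling \cite{APSS}. We include it for comparison with Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:softmax}
For all $R>0$ and $N\ge1$,
\[
\frac{R^2}{\sqrt{4N+2R^2}}\le\mathcal E_N^*(R)\le\frac{2Re^{2R^2}}{\sqrt N}.
\]
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:cube}. For the upper bound we may work in $\R^d$. Draw $u_1,\dots,u_N$ independently from $\mu$, and put $Z=\frac1N\sum_jp_{u_j}$ and $U=\frac1N\sum_ju_jp_{u_j}$. Then $U/Z$ has the form \eqref{eq:softmax}, and $|U/Z|\le R$. From $U/Z-m=(U-m)+(1-Z)U/Z$ we obtain, at each point $y$,
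\[
\E|U/Z-m|^2\le\frac{4R^2}N\int p_u^2\,\mu(du).
\]
Jensen's inequality gives $1/f(y)\le\int e^{-\ip{u'}y+|u'|^2/2}\mu(du')$. Hence $\int p_u^2\,d\nu\le\int e^{|u-u'|^2}\mu(du')\le e^{4R^2}$, and some realization of the sample achieves the stated bound.
\end{proof}

The optimal exponent of the softmax layer is thus $1/2$ at every noise level. By Theorem~\ref{thm:main}(ii), the exponent of any layer acting coordinate by coordinate tends to zero with the noise.

\section{Appendix}

The first tool is due to Maurey; see \cite[Lemma 1]{Barron}.

\begin{lemma}\label{lem:maurey}
Let $\mathcal D$ be a subset of the ball of radius $B$ in a Hilbert space. Every point of the closed convex hull of $\mathcal D$ is at distance at most $B/\sqrt N$ from the set of convex combinations of $N$ elements of $\mathcal D$.
\end{lemma}

The second is a complex time form of Davies' weighted estimate \cite{Davies}.

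\begin{lemma}\label{lem:davies}
Let $\phi:\R^d\to\R$ be $\Lambda$-Lipschitz, and suppose that $G$ and $e^\phi G$ belong to $L^2(\gamma)$. For $\re\tau>0$,
\[
\norm{e^\phi e^{-\tau L}G}_{L^2(\gamma)}\le e^{\Lambda^2|\tau|^2/\re\tau}\norm{e^\phi G}_{L^2(\gamma)}.
\]
\end{lemma}

\begin{proof}
Assume first that $\phi$ is bounded, and put $U=e^{-s\tau L}G$ for $s>0$. Integration by parts gives
\begin{align*}
\frac d{ds}\int e^{2\phi}|U|^2d\gamma&=-2\re\Big(\tau\int\ip{\nabla U}{\nabla(e^{2\phi}\overline U)}\,d\gamma\Big)\\
&\le\int e^{2\phi}\big(-2\re\tau\,|\nabla U|^2+4\Lambda|\tau||U||\nabla U|\big)d\gamma\le\frac{2\Lambda^2|\tau|^2}{\re\tau}\int e^{2\phi}|U|^2d\gamma.
\end{align*}
Gronwall's lemma proves the claim. In general, truncate $\phi$ at $\pm n$, and use Fatou's lemma on the left and dominated convergence on the right.
\end{proof}

The third is a special case of the two constants theorem.

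\begin{lemma}\label{lem:twoconstants}
Let $\varphi$ be holomorphic on $\{\re s>0\}$ with $|\varphi|\le1$. Suppose that $|\varphi|\le\varepsilon\le1$ on $[S,\infty)$. Then $|\varphi(s)|\le\varepsilon^{2s/(\pi S)}$ for $0<s<S$.
\end{lemma}

\begin{proof}
The sine maps the strip $0<\re z\le\pi/2$ into the right half-plane, and its right edge onto $[1,\infty)$. The three lines theorem gives $|\varphi(S\sin x)|\le\varepsilon^{2x/\pi}$ for $0<x<\pi/2$, and $x\ge\sin x$.
\end{proof}

\end{document}
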